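# Curves cut from a stationary mixing process: an uncertainty principle, and *k*NN local linear forecasting rates in the Gaussian case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a non-constant stationary, mean-square continuous, strongly mixing process, cut into curves from which a future value is predicted. Call a horizon *regular* if the optimal prediction error increases there at a positive rate. Almost every error level is reached at such a horizon. We prove (i) that at a regular horizon the regression, and in particular the conditional distribution function, is not Lipschitz in the $L^2$ norm, and (ii) that the covariance eigenvalues cannot decay exponentially. We then take $Z$ Gaussian with summable mixing coefficients, a regular horizon and an independent new curve. If the covariance is Hölder, an uncertainty inequality shows (iii) that the classical $k$NN estimate, with $\ln n\ll k\ll n$, cannot converge faster than $(\ln n)^{-1/2}$. Finally, (iv) for continuous-time autoregressions of every order, the $k$NN local linear estimate with $J=n^{o(1)}$ principal components and $n^\eta\le k\le n^{1-\eta}$ has an error of exact order $(J+\ln n)^{-1/2}+(\ln n)^{-1}$.

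**Résumé.** Soit $Z$ un processus stationnaire non constant, continu en moyenne quadratique et fortement mélangeant, découpé en courbes. Aux horizons où l'erreur de prévision croît à un taux positif, la fonction de répartition conditionnelle n'est pas lipschitzienne pour la norme $L^2$. Dans le cas gaussien, nous établissons une inégalité d'incertitude, puis la vitesse de l'estimateur local linéaire des $k$ plus proches voisins sous des hypothèses spectrales.

## 1. Introduction

Forecasting a continuous-time process is one of the standard motivations of Functional Data Analysis (FDA). The trajectory is cut into curves, and a future value is regressed on the last curve (see [2], [5] and [9]). The local linear method was adapted to Hilbert-valued regressors in [3] and [4]. Almanjahie, Chikr Elmezouar, Laksaci and Rachdi [1] combined it with the $k$ nearest neighbours ($k$NN) method to estimate the conditional distribution function (CDF) under strong mixing. With $J$ basis functions and small ball function $\phi_x$, they state the rate
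$$J^{-1}+\phi_x^{-1}(k/n)^2+\sqrt{\ln n/k}, \tag{1}$$
and they propose forecasting by cutting as its application.

Related rates for mixing data appear in [15], and minimax lower bounds in [6] and [14]. Polynomial rates are obtained in [10] for supersmooth regressions and very fast eigenvalue decay. These rate results postulate that the regression is Hölder or smoother for the distance that selects the neighbours. They suggest that smoother curves give better forecasts, because their neighbours are closer.

When the curves come from one stationary process, smoothness, concentration and mixing are all determined by that process. They cannot be postulated separately. This paper studies how they constrain each other, and what the estimates then achieve.

The obstruction is the following. At a regular horizon, the last $\epsilon$ units of time explain a share of order at least $\epsilon$ of the variance of the target. Their new information occupies only $o(\epsilon)$ of the squared norm. This rules out Lipschitz regression, without any Gaussian or Markov assumption (Theorem 1). For Gaussian processes it becomes an uncertainty inequality (Theorem 3), from which we derive the behaviour of the $k$NN estimates (Theorems 4 and 5). For an autoregression of order $m$, the middle term of (1) is $(\ln n)^{1-2m}$, whereas the actual term is $(\ln n)^{-1}$ for every $m$.

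Particular instances of the obstruction are classical. Predictors for rational spectra involve the path and its derivatives at the endpoint (see [8] for prediction from a finite past). Bosq [5] adds a point mass at the endpoint to write the Ornstein–Uhlenbeck process as a Hilbertian autoregression. We know of no earlier general statement, nor of its consequences for rates. Among our tools, the logarithmic integral is due to Paley, Wiener and Krein [8,12], and the determinant argument follows Weyl [17]. Exponential tilting is the usual method for Gaussian small balls [7,13].

Section 2 defines the model. Section 3 gives its structural properties, and Section 4 the rates.

## 2. The forecasting model and its estimation

Throughout, $(Z_t)_{t\in\mathbb R}$ is a real measurable process, with strong mixing coefficients $\alpha(t)$, such that
$$Z\text{ is strictly stationary, centred and mean-square continuous},\quad 0<\mathbb EZ_0^2<\infty,\quad \alpha(t)\to0. \tag{2}$$
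For a horizon $\tau>0$, put
$$X_i=(Z_{i+t})_{0\le t\le1}\in\mathcal F=L^2[0,1],\qquad Y_i=Z_{i+1+\tau},\qquad (X,Y)=(X_0,Y_0).$$
Let $F(y,x)=\mathbb P(Y\le y\mid X=x)$ and $\phi_x(h)=\mathbb P(\|X-x\|\le h)$. The covariance operator of $X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $e_j$.

For a Borel function $\Psi$ with $0<\operatorname{Var}\Psi(Z_0)<\infty$, define
$$r_\tau(x)=\mathbb E[\Psi(Z_{1+\tau})\mid X=x],\qquad \mathcal E(\tau)=\mathbb E\big(\Psi(Z_{1+\tau})-r_\tau(X)\big)^2 .$$
The choice $\Psi=\mathbb 1_{(-\infty,y]}$ gives the CDF. We call $\tau$ *regular for $\Psi$* if
$$\kappa(\tau):=\liminf_{\epsilon\downarrow0}\frac{\mathcal E(\tau+\epsilon)-\mathcal E(\tau)}{\epsilon}>0. \tag{3}$$
When $\Psi$ is not mentioned, it is the identity.

Let $h_k$ be the distance from $x$ to its $k$th nearest neighbour among $X_1,\dots,X_n$, ties being broken by index. The estimate $\widehat F_J(y,x)$ of [1], in the basis $(e_j)$, is the intercept $a$ that minimizes
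$$\sum_{i}\Big(\mathbb 1_{\{Y_i\le y\}}-a-\sum_{j\le J}b_j\langle X_i-x,e_j\rangle\Big)^2K\Big(\frac{\|X_i-x\|}{h_k}\Big).$$
The sum runs over the $k$ neighbours, and the estimate is $0$ if the minimizer is not unique. The kernel vanishes outside $[0,1]$. On $[0,1]$ it is nonincreasing and Lipschitz, with $K(u)\ge c(1-u)$. This covers the kernels of [1] and the uniform kernel. The classical $k$NN estimate is $\widehat F_0$ with the uniform kernel.

## 3. Structural properties of the model

### 3.1. Smoothness of the regression

**Theorem 1.** *Assume (2).*

*(a) For almost every $v\in(0,\operatorname{Var}\Psi(Z_0))$, the last horizon at which $\mathcal E=v$ is regular for $\Psi$.*

*(b) If $\tau$ is regular for $\Psi$, then $r_\tau$ is not Lipschitz on any set of full measure. More generally, let $Z$ be $p\ge0$ times mean-square differentiable, and let $0\le i\le p$. Then $r_\tau$ is not $\beta$-Hölder on such a set, for the Sobolev norm $H^i$, for any $\beta\in[1/(2(p-i)+1),1]$.*

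*(c) The map $x\mapsto\mathbb E[X_1\mid X_0=x]$, from $\mathcal F$ to $\mathcal F$, is not Lipschitz on any set of full measure.*

**Remark 3.1.** Part (b) also excludes Lipschitz regression for the usual semi-metrics built on derivatives or projections, since Sobolev norms dominate them. Part (c) needs no condition on the horizon. In particular, the curves never form a first-order autoregression in $L^2[0,1]$ with a bounded operator and martingale difference innovations.

**Proof of Theorem 1.** We first note that
$$\big\|\mathbb E[\Psi(Z_t)\mid Z_u,\ u\le0]-\mathbb E\Psi(Z_0)\big\|_2\to0\qquad(t\to\infty). \tag{4}$$
For bounded $\Psi$, the squared norm is a covariance, at most $4\|\Psi\|_\infty^2\alpha(t)$. The general case follows by truncation. Approximating $\Psi$ by bounded continuous functions shows that $t\mapsto\Psi(Z_t)$ is continuous in $L^2$. Thus $\mathcal E$ is continuous, $\mathcal E(0)=0$ and $\mathcal E(\infty)=\operatorname{Var}\Psi(Z_0)$.

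For the identity, $\mathcal E(\tau)>0$ at every $\tau>0$. Otherwise each $Z_t$ would be a function of $(Z_u)_{u\le t-\tau}$. By iteration it would be a function of $(Z_u)_{u\le0}$, contradicting (4).

(a) The function $\tau(v)=\max\{\tau:\mathcal E(\tau)\le v\}$ is increasing, so it has a finite derivative at almost every $v$. Fix such a $v$ and set $v'=\mathcal E(\tau(v)+\epsilon)>v$. For small $\epsilon$ we have $\epsilon\le\tau(v')-\tau(v)\le C(v'-v)$, which gives (3).

(b) Let $\mathcal G=\sigma(Z_t,\ 0\le t\le1-\epsilon)$, and let $X'$ be a conditionally independent copy of $X$ given $\mathcal G$. Predicting from $\mathcal G$ is no better than predicting from the window $[-\epsilon,1-\epsilon]$. By stationarity, the latter has error $\mathcal E(\tau+\epsilon)$. Hence
$$\mathcal E(\tau+\epsilon)-\mathcal E(\tau)\le\mathbb E\operatorname{Var}(r_\tau(X)\mid\mathcal G)=\tfrac12\mathbb E\big(r_\tau(X)-r_\tau(X')\big)^2. \tag{5}$$
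The derivatives of $Z$ up to order $p$ are stationary and mean-square continuous. Their values at $1-\epsilon$ are $\mathcal G$-measurable. Taylor's formula therefore gives
$$\mathbb E\|X-X'\|_{H^i}^2=2\sum_{l=0}^i\int_0^\epsilon\mathbb E\operatorname{Var}\big(Z^{(l)}_{1-\epsilon+u}\mid\mathcal G\big)\,du=o(\epsilon^{2(p-i)+1}).$$
If $r_\tau$ were $\beta$-Hölder, Jensen's inequality would make the right side of (5) equal to $o(\epsilon)$. This contradicts (3).

(c) Take $\Psi$ to be the identity and integrate (5) over $\tau\in[0,1]$. The left side becomes $\epsilon\,\mathcal E(1)+o(\epsilon)$. Under the Lipschitz property the right side is $o(\epsilon)$, contradicting $\mathcal E(1)>0$. □

### 3.2. Concentration of the curves

Write $\ln^-u=\max(0,-\ln u)$.

**Theorem 2.** *Under (2), the covariance operator is injective and*
$$\sum_{N\ge1}N^{-2}\ln^-\Big(\sum_{j>N}\lambda_j\Big)<\infty .$$
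*In particular, $\lambda_j=O(e^{-cj})$ with $c>0$ is impossible. Conversely, let $a_N\in(0,1]$ be nonincreasing, with $\sum N^{-2}\ln^-a_N<\infty$. Then some Gaussian process satisfies (2), $\alpha(1)=0$, and $\sum_{j>N}\lambda_j\le a_N$ for all $N\ge1$.*

**Proof of Theorem 2.** By (4), $Z$ is purely non-deterministic. By Krein's theorem [8], it has a spectral density $f$ with $\int\ln^-f(u)\,(1+u^2)^{-1}du<\infty$. Put $\hat e(u)=\int_0^1e^{\mathrm iut}e(t)dt$. Then $\operatorname{Var}\langle X,e\rangle=\int f|\hat e|^2$, which proves injectivity.

We have $\sum_j|\hat e_j|^2=1$ and $\int|\hat e_j|^2=2\pi$. Let $L=2\pi N$. The function $\chi_N=\sum_{j>N}|\hat e_j|^2$ takes values in $[0,1]$, and $\int_{-L}^L\chi_N\ge L$. By Jensen's inequality,
$$\sum_{j>N}\lambda_j\ge\int_{-L}^Lf\chi_N\ge L\exp\Big(-\frac1L\int_{-L}^L\ln^-f\Big).$$
Taking logarithms and summing against $N^{-2}$ proves the first assertion.

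For the converse we use the Paley–Wiener construction [12, Ch. IV]. If $\Theta\ge0$ is nondecreasing and $\int_1^\infty\Theta(u)u^{-2}du<\infty$, there is a nonzero real $g\in L^2[0,1]$ with $|\hat g(u)|\le e^{-\Theta(|u|)}$. Take $\Theta(u)=\ln^-a_{\lfloor u\rfloor+1}+\ln(1+u)$, and let $Z$ be the convolution of $g$ with Gaussian white noise.

Periodizing the noise on $[-1,1]$ does not change $X$. It gives a Fourier series whose coefficients have variances $|\hat g(\pi j)|^2/2$. Keeping the frequencies $|j|<N/2$ yields $\sum_{j>N}\lambda_j\le\frac12\sum_{|j|\ge N/2}|\hat g(\pi j)|^2\le a_N$. □

### 3.3. The uncertainty inequality

From now on, $Z$ is Gaussian. The scores $\xi_j=\langle X,e_j\rangle/\sqrt{\lambda_j}$ are independent standard normal variables. With $\ell_j=\mathbb E[Y\xi_j]$,
$$\mathbb E[Y\mid X]=\ell(X):=\sum_j\ell_j\xi_j,\qquad F(y,x)=\Phi(y-\ell(x)).$$
Here $\Phi$ and $\varphi$ denote the distribution function and the density of $N(0,\sigma^2)$, where $\sigma^2=\mathcal E(\tau)>0$.

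**Corollary 1.** *Let $Z$ be Gaussian and satisfy (2), and let $\tau$ be regular. For each $y$, on every open ball, $F(y,\cdot)$ has essential infimum $0$ and essential supremum $1$. Thus the local expansion assumed in [1] holds at no curve.*

**Proof.** By Theorem 1(b), $\sum\ell_j^2/\lambda_j=\infty$. So there are finite combinations $g$ of the $e_j$ with $\|g\|<r/2$ and $\ell(g)$ arbitrarily large. By injectivity, $B(x,r/2)$ has positive measure, so it contains a set of positive measure on which $\ell$ is bounded. The translates of this set by $\pm g$ lie in $B(x,r)$ and have positive measure by the Cameron–Martin theorem. □

For $s>0$, put
$$v_j=\frac s{\lambda_j+s},\qquad\rho_j=1-v_j,\qquad\psi(s)=\frac12\sum_j(-\ln v_j-\rho_jv_j),$$
$$R_1(s)=\sum_j\ell_j^2v_j,\qquad R_2(s)=\sum_j\ell_j^2v_j^2 .$$
The terms of $\psi$ are nonnegative, and
$$-2s\psi'(s)=\sum_j\rho_j^2(1+2v_j). \tag{6}$$
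The function $\psi$ is a decreasing bijection of $(0,\infty)$.

**Theorem 3.** *Let $Z$ be Gaussian and satisfy (2). For every $s>0$ and $N\ge2$,*
$$R_1(s)\Big(1+\frac{(\lambda_1\cdots\lambda_N)^{1/N}}s\Big)\ge\mathcal E(\tau+1/N)-\mathcal E(\tau). \tag{7}$$
*Consequently, at a regular horizon,*
$$\liminf_{s\to0}R_1(s)\,\psi(s)\ge\kappa(\tau)/9. \tag{8}$$

**Remark 3.2.** Under the localizing weight $e^{-\|X-x\|^2/2s}$, the optimal forecast has variance $R_1(s)$. Lemma 1 below matches this weight with a ball of mass $e^{-\psi(s)}$. So (8) says that a local forecast variance $\delta$ requires neighbourhoods of mass at most $e^{-c/\delta}$, whatever the smoothness of the paths.

**Proof of Theorem 3.** Let $\mathcal H[a,b]$ be the closed linear span of $(Z_t)_{a\le t\le b}$. Write the projection of $Y$ on $\mathcal H[0,1]\ominus\mathcal H[0,1-1/N]$ as $\sqrt\Delta\,\zeta$, with $\mathbb E\zeta^2=1$. As in (5), $\Delta$ is at least the right side of (7). We may assume $\Delta>0$.

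The function $g(t)=\mathbb E[Z_t\zeta]$ on $[0,1]$ is nonzero and vanishes on $[0,1-1/N]$. We claim that
$$\|g\|^2\le(\lambda_1\cdots\lambda_N)^{1/N}. \tag{9}$$
For $1\le i\le N$, shift $\zeta$ back in time by $1-i/N$, and let $\zeta_i$ be the projection of the result on $\mathcal H[0,i/N]$. Then
$$\mathbb E[Z_t\zeta_i]=g(t+1-i/N),\qquad 0\le t\le i/N .$$
Hence $\zeta_i\perp\mathcal H[0,(i-1)/N]$, and the $\zeta_i$ are orthogonal with norms at most one.

Let $g_l$ be the translate of $g/\|g\|$ supported in $[(l-1)/N,l/N]$. The $g_l$ are orthonormal. The matrix $\big(\mathbb E[\langle X,g_l\rangle\zeta_i]\big)_{l,i\le N}$ is triangular, with all diagonal entries equal to $\|g\|$. It is obtained by composing the operator $e\mapsto\langle X,e\rangle$ with two contractions, so its singular values are at most $\sqrt{\lambda_1},\dots,\sqrt{\lambda_N}$. Taking its determinant proves (9).

Put $\gamma_j=\mathbb E[\xi_j\zeta]$. Then $\sum\gamma_j^2=1$, $\sum\lambda_j\gamma_j^2=\|g\|^2$ and $\sum\ell_j\gamma_j=\sqrt\Delta$. The Cauchy–Schwarz inequality gives $\Delta\le R_1(s)(1+\|g\|^2/s)$, which proves (7).

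Finally, $2\psi(s)\ge\sum_{j\le N}(\ln(\lambda_j/s)-1/4)$. For $N=\lceil2\psi(s)\rceil$, this gives $(\lambda_1\cdots\lambda_N)^{1/N}\le e^{5/4}s$. Since $2(1+e^{5/4})<9$, (8) follows. □

## 4. Asymptotic properties of the estimate $\widehat F_J(y,x)$

The estimates are evaluated at a copy $X^*$ of $X$, independent of the sample. In addition to (2), we assume that
$$Z\text{ is Gaussian},\qquad\sum_n\alpha(n)<\infty,\qquad\tau\text{ is regular}. \tag{10}$$
For the local linear estimate we also assume, for some $b>1$, $q>0$ and $\eta>0$, that
$$\lambda_j\asymp j^{-b},\qquad T_N:=\sum_{j>N}\ell_j^2\asymp N^{-q}, \tag{11}$$
$$n^\eta\le k\le n^{1-\eta},\qquad0\le J\le n^{o(1)}. \tag{12}$$
Define $s_n$ by $\psi(s_n)=\ln(n/k)$.

**Theorem 4.** *Assume (2) and (10). Let $K$ be uniform, $k/\ln n\to\infty$ and $k/n\to0$. For every $y$,*
$$\widehat F_0(y,X^*)-F(y,X^*)=\varphi(y-\ell(X^*))\sqrt{R_2(s_n)}\,\big(\mathcal N_n+o_P(1)\big)+O_P(k^{-1/2}), \tag{13}$$
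*where each $\mathcal N_n$ is standard normal. Suppose also that $\mathbb E(Z_t-Z_0)^2\le C|t|^{2H}$ for some $H>0$. Then, along an infinite set of sample sizes that depends only on the law of $Z$ and on $\tau$,*
$$\lim_{c\downarrow0}\ \liminf_n\ \mathbb P\Big(|\widehat F_0(y,X^*)-F(y,X^*)|\ge c\,(\ln n)^{-1/2}\Big)=1 .$$

**Theorem 5.** *Assume (2) and (10)–(12). Then $q\le1$. Put*
$$\mathcal D_n=\sup_y|\widehat F_J(y,X^*)-F(y,X^*)|,\qquad\delta_n=(J+\ln n)^{-q/2}+(\ln n)^{-q}.$$
*The error has exact order $\delta_n$, in the sense that $\mathcal D_n=O_P(\delta_n)$ and $\liminf_n\mathbb P(\mathcal D_n\ge c\,\delta_n)>0$ for some $c>0$.*

A continuous-time autoregression of order $m\ge1$ is the stationary solution of $P(d/dt)Z=$ Gaussian white noise. Here $P$ is a real polynomial of degree $m$ whose roots have negative real parts.

**Corollary 2.** *For such a process, every horizon outside a discrete set is regular. At a regular horizon, (11) holds with $b=2m$ and $q=1$. Under (12), the exact order of $\mathcal D_n$ is therefore*
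$$(J+\ln n)^{-1/2}+(\ln n)^{-1},$$
*whereas $\phi_{X^*}^{-1}(k/n)^2\asymp(\ln n)^{1-2m}$ almost surely.*

**Remark 4.1.** For these processes, local linear fitting does square the error of the local constant estimate, as expected in [1]. This needs $J$ of order at least $(\ln n)^2$, and the order does not improve while $J=O(\ln n)$. The quantity being squared is $(\ln n)^{-1/2}$ rather than the radius of the neighbourhood. In particular, the rate (1) fails for $m\ge2$ and $J=\lceil(\ln n)^2\rceil$.

**Remark 4.2.** Theorems 4 and 5 concern these estimates and are not minimax bounds. A method that uses linearity, or gives special weight to the endpoint, can do better. The basis is the true eigenbasis. All the results use stationarity in continuous time, so they do not cover processes that are stationary only under integer shifts.

### 4.1. The law of the neighbours

Write the value of $X^*$ as $x=\sum\sqrt{\lambda_j}z_je_j$. Almost surely, no $z_j$ vanishes, $\sum\ell_jz_j$ converges and $N^{-1}\sum_{j\le N}z_j^2\to1$. Fix such an $x$, and write $|z|=(|z_j|)_j$.

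The three lemmas below hold in the setting of either theorem. In Lemmas 1 and 2, constants do not depend on $x$, $n$ or $J$, and the bounds hold for $n\ge n_0(|z|)$.

Define $h$ by $\phi_x(h)=k/n$. Let $\mathsf P$, with expectation $\mathsf E$, be the law whose density with respect to $\mathbb P$ is proportional to $K(\|X-x\|/h)$. Put
$$u_j=z_j-\xi_j,\qquad Q=\|X-x\|^2=\sum\lambda_ju_j^2,\qquad U=\ell(x)-\ell(X)=\sum\ell_ju_j .$$
Under the tilted law $\mathbb P_s\propto e^{-Q/2s}\,\mathbb P$, the $u_j$ are independent $N(z_jv_j,v_j)$. Choose $s$ so that
$$h^2=\mathbb E_sQ=s\sum_j\rho_j(1+z_j^2v_j). \tag{14}$$
The right side increases continuously from $0$. So $s$ is well defined for large $n$, depends on $x$ only through $|z|$, and tends to $0$.

Put $D=\sum\rho_j^2$, which tends to infinity. Since $\rho_j$ is nonincreasing, summation by parts gives
$$\sum z_j^2\rho_j^2\sim D,\qquad\sum z_j^2\rho_j\sim\sum\rho_j . \tag{15}$$

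For real $t$, put $\nu_j(t)=v_j/(1+\mathrm it\rho_j)$. Then
$$\operatorname{Re}\nu_j\ge0,\qquad|\nu_j|\le v_j,\qquad|\nu_j'|\le v_j\rho_j. \tag{16}$$
Let $\mathbb E_{(t)}$ denote expectation computed by the formulas for independent Gaussian $u_j$, with complex means $z_j\nu_j(t)$ and variances $\nu_j(t)$.

**Lemma 1.** *(a) We have $s/s_n\to1$.*

*(b) There is a complex measure $\omega$ on $\mathbb R$, depending on $x$ only through $|z|$, such that*
$$\omega(\mathbb R)=1,\qquad\int|t|^p\,|\omega|(dt)\le CD^{-p/2}\quad(p=0,1,2),\qquad\mathsf EG=\int\mathbb E_{(t)}G\;\omega(dt).$$
*Here $G$ is any polynomial in $U$ and finitely many $u_j$, multiplied by $e^{\mathrm i\theta U}$ with $\theta$ real.*

*(c) For every finite real sum $S=\sum b_ju_j$, we have $\operatorname{Var}_{\mathsf P}S\ge c\sum b_j^2v_j$.*

**Proof.** Let $W=(h^2-Q)/2s$. Under $\mathbb P_s$ it is centred, and
$$W=\text{const}-\tfrac12\sum_j\rho_j\big(N_j+z_j\sqrt{v_j}\big)^2$$
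with independent standard normal $N_j$. By (15), its variance $D'=\sum\rho_j^2(\frac12+z_j^2v_j)$ lies in $[D/2,2D]$, and each higher cumulant is $O(D)$. So $W/\sqrt{D'}$ is asymptotically standard normal. The characteristic function $\chi$ of $W$ satisfies
$$|\chi(t)|\le\prod_j(1+t^2\rho_j^2)^{-1/4}\le(1+t^2)^{-D/4}. \tag{17}$$
By Fourier inversion and dominated convergence, the density of $W/\sqrt{D'}$ converges uniformly to the normal density.

We have $\mathsf P\propto g(W)\,\mathbb P_s$, where $g$ is the probability density proportional to
$$e^{-w}K\big(\sqrt{1-2sw/h^2}\big)\,\mathbb 1\{0\le w\le h^2/2s\}.$$
Since $K(u)\asymp K(1)+1-u$ and $h^2/s\to\infty$, we have $g(w)\le C(1+w)e^{-w}$. Therefore
$$\mathbb E_sg(W)\sim(2\pi D')^{-1/2}. \tag{18}$$

(a) Write $\phi_x(h)=e^{h^2/2s}\,\mathbb E[e^{-Q/2s}]\;\mathbb E_s[e^{-W}\mathbb 1_{W\ge0}]$, where $\mathbb Ee^{-Q/2s}=\prod v_j^{1/2}e^{-z_j^2\rho_j/2}$. Using (14), (15), and (18) for the uniform kernel, we get
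$$\ln(n/k)=\tfrac12\sum_j(-\ln v_j-\rho_j+z_j^2\rho_j^2)+O(\ln D)=\psi(s)+o(D).$$
By (6), $-u\psi'(u)\ge D/8$ for $u\in[s/2,2s]$. This proves (a).

(b) Multiplying by $e^{\mathrm itW}$ replaces $1/s$ with $(1+\mathrm it)/s$ in each Gaussian integral. Thus $\mathbb E_s[Ge^{\mathrm itW}]=\chi(t)\,\mathbb E_{(t)}G$.

For fixed $x$, the last factor is bounded in $t$. Indeed, $\sum\ell_jz_j$ converges and the sequence $(\nu_j(t))_j$ has total variation at most $\pi/2$, so $\mathbb E_{(t)}U$ is bounded. Fourier inversion now gives the representation, with
$$\omega(dt)=\frac{\chi(t)\int g(w)e^{-\mathrm itw}dw}{2\pi\,\mathbb E_sg(W)}\,dt.$$
The moment bounds follow from (17) and (18).

(c) Under $\mathbb P_s$, condition on $S$. The quadratic part of $-2W$ becomes the compression of $\operatorname{diag}(\rho_j)$ to a hyperplane. By interlacing, (17) holds conditionally with $D-1$ in place of $D$. So the conditional density of $W$ is at most $CD^{-1/2}$.

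Together with (18), this gives $\mathsf P(S\in\cdot)\le C\,\mathbb P_s(S\in\cdot)$. Under $\mathsf P$, the density of $S$ is thus bounded by $C(\sum b_j^2v_j)^{-1/2}$, which implies the variance bound. □

### 4.2. The bias and the sampling error

Let $\bar F(y,x)$ be the intercept in the least squares fit, under $\mathsf P$, of $\mathbb 1_{\{Y\le y\}}$ on $1,u_1,\dots,u_J$. Given $|z|$, the signs of the $z_j$ are independent and symmetric. We write $\mathbb E^\pm$ for the average over these signs.

**Lemma 2.** *For $x=X^*$, uniformly in $y$, and with $a=y-\ell(x)$,*
$$\bar F(y,x)-F(y,x)=\varphi(a)M_1+\tfrac12\varphi'(a)M_2+O_P\big(R_1(s_n)^{3/2}\big), \tag{19}$$
*where*
$$M_1=\sum_{j>J}\ell_jz_j\tilde v_j,\qquad M_2=\sum_j\ell_j^2\tilde v_j+\sum_{j,l}\ell_j\ell_lz_jz_l\,m_{jl}=O_P(R_1(s_n)).$$
*The coefficients $\tilde v_j$ and $m_{jl}=m_{lj}$ depend on $x$ only through $|z|$. They satisfy $\tilde v_j=v_j(1+O(\rho_j))$ and, for $j,l\le J$,*
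$$m_{jl}=v_jv_l\big(-1+O(\rho_j+\rho_l)\big).$$
*If $J=0$, then $\tilde v_j=v_j(1+O(D^{-1/2}))$.*

**Proof.** *Step 1: the weights.* Put $\bar v_j=\int\nu_j\,d\omega$. By (16) and Lemma 1(b),
$$\bar v_j=v_j(1+O(D^{-1/2})),\qquad|\nu_j(t)-\bar v_j|\le C(|t|+D^{-1/2})v_j\rho_j. \tag{20}$$
Moreover $\mathsf Eu_j=z_j\bar v_j$, and the covariance matrix of $(u_j)_{j\le J}$ under $\mathsf P$ is
$$\mathsf C_{jl}=\bar v_j\mathbb 1_{j=l}+z_jz_ld_{jl},\qquad d_{jl}=\int(\nu_j-\bar v_j)(\nu_l-\bar v_l)\,d\omega=O\Big(\frac{v_j\rho_jv_l\rho_l}D\Big).$$
The normal equations give $\bar F(y,x)=\mathsf E[w\,\Phi(a+U)]$, where
$$w=1-\sum_{j\le J}\beta_jz_j(u_j-z_j\bar v_j),\qquad\bar v_j\beta_j+\sum_{l\le J}d_{jl}z_l^2\beta_l=\bar v_j\quad(j\le J). \tag{21}$$
Thus $\beta$ depends only on $|z|$, and $\mathsf E[wu_j]=0$ for $j\le J$. Set $\beta_j=0$ for $j>J$.

Suppose $J\ge1$. Then (11) is in force, so $\sum\rho_j\asymp D\asymp s^{-1/b}$, and (15) gives $\sum z_j^2\rho_j\le CD$. Put $b_j=z_j(\beta_j-1)$ for $j\le J$. By (21),
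$$|(\mathsf Cb)_j|=\Big|z_j\sum_{l\le J}d_{jl}z_l^2\Big|\le C|z_j|v_j\rho_j .$$
Lemma 1(c) and the Cauchy–Schwarz inequality give $\sum v_jb_j^2\le CD$. A second use of Cauchy–Schwarz gives $\sum_{l\le J}z_l^2|\beta_l|v_l\rho_l\le CD$. Substituting this into (21), we obtain
$$\beta_j=1+O(\rho_j)\qquad(j\le J). \tag{22}$$

Define $\tilde\omega(dt)=\mathbb E_{(t)}w\;\omega(dt)$. By (20) and (22), $|\mathbb E_{(t)}w|\le1+CD(|t|+D^{-1/2})$. Hence
$$\tilde\omega(\mathbb R)=1,\qquad\int|t|\,|\tilde\omega|(dt)\le C. \tag{23}$$
If $J=0$, then $\tilde\omega=\omega$, and (23) holds without (11).

*Step 2: the first two moments.* Put
$$B(t)=\sum\ell_jz_j\nu_j(t),\qquad B^*(t)=\sum\ell_jz_j\beta_j\nu_j(t),\qquad V(t)=\sum\ell_j^2\nu_j(t),$$
and $\Gamma(t,\theta)=\exp(\mathrm i\theta B(t)-\theta^2V(t)/2)$. By Lemma 1(b), the function $\Xi(\theta)=\mathsf E[we^{\mathrm i\theta U}]$ equals
$$\Gamma(0,\theta)+\int\big(\Gamma(t,\theta)-\Gamma(0,\theta)\big)\,\tilde\omega(dt)-\mathrm i\theta\int B^*(t)\Gamma(t,\theta)\,\omega(dt). \tag{24}$$
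The moments $M_p=\mathsf E[wU^p]$, $p=1,2$, therefore have the stated form, with
$$\tilde v_j=\int\nu_j\,d\tilde\omega,\qquad m_{jl}=\int\nu_j\nu_l\,d\tilde\omega-(\beta_j+\beta_l)\int\nu_j\nu_l\,d\omega .$$
The terms $j\le J$ of $M_1$ vanish because $\mathsf E[wu_j]=0$. By (16) and (23),
$$\tilde v_j=v_j(1+O(\rho_j)),\qquad m_{jl}=v_jv_l\big(1-\beta_j-\beta_l+O(\rho_j+\rho_l)\big).$$
With (20) and (22), this proves the assertions on the coefficients.

Let $\varepsilon^2=\sum\ell_j^2(v_j+z_j^2v_j^2)$. By Lemma 1(a), $\varepsilon^2=O_P(R_1(s_n))=o_P(1)$. Since $|m_{jl}|\le Cv_jv_l$, we get $\mathbb E^\pm M_2^2\le C\varepsilon^4$.

*Step 3: the remainder.* For each $t$, the quantities $B$, $B'$ and $B^*$ are Rademacher sums whose coefficients have Euclidean norm at most $C\varepsilon$. Also $|V|,|V'|\le\varepsilon^2$ and $|\Gamma|\le e^{|\theta B|}$.

Each of $\partial_\theta^3\Gamma$, $\partial_t\partial_\theta^3\Gamma$ and $\partial_\theta^3(\theta B^*\Gamma)$ equals $\varepsilon^3\Gamma$ times a fixed polynomial in
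$$\theta\varepsilon,\quad B/\varepsilon,\quad B'/\varepsilon,\quad B^*/\varepsilon,\quad V/\varepsilon^2,\quad V'/\varepsilon^2 .$$
Rademacher sums are sub-Gaussian, so the modulus of each has $\mathbb E^\pm$-mean at most $C\varepsilon^3e^{C\theta^2\varepsilon^2}$. By (23) and (24), the same bound holds for $\Xi'''(\theta)$. Taylor's formula gives
$$\mathbb E^\pm\big|\Xi(\theta)-1-\mathrm i\theta M_1+\theta^2M_2/2\big|\le C|\theta|^3\varepsilon^3e^{C\theta^2\varepsilon^2}.$$
Insert this into
$$\bar F(y,x)-F(y,x)=\frac1{2\pi}\int e^{\mathrm i\theta a}\,\frac{\Xi(\theta)-1}{\mathrm i\theta}\,e^{-\sigma^2\theta^2/2}\,d\theta .$$
Since $C\varepsilon^2<\sigma^2/4$ with probability tending to one, (19) follows. □

**Lemma 3.** *In the setting of Theorem 4, $\widehat F_0(y,X^*)-\bar F(y,X^*)=O_P(k^{-1/2})$. In the setting of Theorem 5, $\sup_y|\widehat F_J(y,X^*)-\bar F(y,X^*)|=o_P(n^{-\eta/4})$.*

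**Proof.** For a Gaussian process, the maximal correlation at lag $t$ is at most $2\pi\alpha(t)$ [11]. Hence, for every square-integrable $G$,
$$\operatorname{Var}\sum_{i\le n}G(X_i,Y_i)\le Cn\,\mathbb EG(X,Y)^2. \tag{25}$$
In particular, the number $N_h$ of curves within distance $h$ of $x$ is $k+O_P(\sqrt k)$.

For the uniform kernel, $\widehat F_0$ differs by at most $|N_h-k|/k$ from $k^{-1}\sum\mathbb 1\{\|X_i-x\|\le h,\ Y_i\le y\}$. This sum has mean $\bar F$ and variance at most $C/k$, which proves the first assertion.

For the second, it suffices by dominated convergence to work at a fixed $x$. By (11), (12), (14) and Lemma 1(a),
$$s\asymp(\ln n)^{-b},\qquad h^2\asymp(\ln n)^{1-b}. \tag{26}$$
Let $K_i=K(\|X_i-x\|/h)$, and let $\mathbf u_i=(1,u_1,\dots,u_J)'$ be evaluated at $X_i$. Gaussian tail bounds give $\max_i|\mathbf u_i|=O_P(n^{o(1)})$ and $\mathbb E[K_1^2|\mathbf u_1|^4]\le n^{o(1)}k/n$.

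Applying (18) to $K$ and to the uniform kernel gives $(n/k)\mathbb EK_1\asymp K(1)+s/h^2$. With Lemma 1(c) and (26), the matrix $(n/k)\mathbb E[K_1\mathbf u_1\mathbf u_1']$ therefore has an inverse of norm at most $n^{o(1)}$.

By (25), $k^{-1}\sum K_i\mathbf u_i\mathbf u_i'$ is within $O_P(k^{-1/2}n^{o(1)})$ of its mean. The vector $k^{-1}\sum K_i\mathbf u_i\mathbb 1_{\{Y_i\le y\}}$ is within $O_P(k^{-1/3}n^{o(1)})$ of its mean, uniformly in $y$. To see this, split each coordinate of $K_i\mathbf u_i$ into positive and negative parts. Apply (25) at $\lceil k^{1/3}\rceil$ quantiles of each resulting mean function, and use monotonicity between them.

It remains to replace $h$ by $h_k$. By (25), $\phi_x(h_k)/\phi_x(h)=1+O_P(k^{-1/2})$. The function $\ln\phi_x$ is concave, by log-concavity of Gaussian measures, so its slope near zero is bounded below by a positive constant. Thus $h_k-h=O_P(k^{-1/2})$. The total change in the kernel weights is at most
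$$C|N_h-k|+Ck|h_k/h-1|=O_P(k^{1/2}n^{o(1)}).$$
Solving the perturbed normal equations gives an error $O_P(k^{-1/3}n^{o(1)})$, uniformly in $y$. □

### 4.3. Proofs of the rates

**Proof of Theorem 4.** Put $B_n=\sum\ell_jz_j\,s_n/(\lambda_j+s_n)$, which has law $N(0,R_2(s_n))$. By Lemmas 1(a) and 2, $\tilde v_j\sim s_n/(\lambda_j+s_n)$ uniformly in $j$. Averaging over the signs gives $M_1=B_n+o_P(\sqrt{R_2(s_n)})$.

For each fixed $N$, we have $R_1(s)\le C_Ns+\sqrt{T_NR_2(s)}$. Also $R_1(s)/s\to\sum\ell_j^2/\lambda_j=\infty$. Hence $R_1=o(\sqrt{R_2})$ as $s\to0$, and (13) follows from Lemmas 2 and 3.

Under the Hölder condition, approximation by step functions gives $\sum_{j>N}\lambda_j\le CN^{-2H}$. So $\lambda_j\le Cj^{-1-2H}$, and $s^\vartheta\psi(s)\to0$ for some $\vartheta\in(0,1)$. We claim that
$$\limsup_{s\to0}R_2(s)\psi(s)\ge(1-\vartheta)\kappa(\tau)/9. \tag{27}$$
Suppose that $R_2\psi\le A$ on $(0,s_0]$. There are arbitrarily small $s$ such that $u^\vartheta\psi(u)\ge s^\vartheta\psi(s)$ for all $u\in[s,s_0]$. At these points,
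$$R_1(s)=s\int_s^\infty\frac{R_2(u)}{u^2}\,du\le\frac A{(1-\vartheta)\psi(s)}+O(s).$$
Since $s\psi(s)\to0$, comparison with (8) proves (27).

Take a sequence $s\to0$ on which $R_2\psi\ge c>0$, and put $n=\lfloor e^{\psi(s)}\rfloor$. Then $s_n\ge s$ for every choice of $k$. As $R_2$ is increasing, $R_2(s_n)\ge c'/\ln n$. The conclusion follows from (13), because $k/\ln n\to\infty$. □

**Proof of Theorem 5.** If $T_N=O(N^{-q'})$ with $0<q'<b$, summing over dyadic blocks gives
$$R_1(N^{-b})\le C\sum_j\ell_j^2\min\{1,(j/N)^b\}=O(N^{-q'}). \tag{28}$$
Since $\psi(N^{-b})\asymp N$, (8) excludes $q'>1$. Hence $q\le1$.

Let $N=\lceil\ln n\rceil$. By (26) and (28), $R_1(s_n)=O(N^{-q})$. Thus $M_2=O_P(N^{-q})$, and the remainders in Lemmas 2 and 3 are $o_P(N^{-q})$. Averaging over the signs gives
$$M_1^2=O_P\big(\min(T_J,R_1(s_n))\big)=O_P\big((J+N)^{-q}\big).$$
This proves the upper bound.

For the lower bound, evaluate (19) at $a=0$ and $a=\sigma$. This gives
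$$\mathcal D_n\ge c\max(|M_1|,|M_2|)-o_P(N^{-q}).$$
Fix an integer $A$ so large that, for large $n$:

- $\tilde v_j\ge1/2$ for $j>AN$, and $|m_{jl}|\ge1/2$ for $AN<j,l\le J$;
- the sums of $\ell_j^2$ over $I_1=(AN,A^2N]$ and over $I_2=(A^2N,A^3N]$ are both at least $cN^{-q}$.

This is possible by Lemma 2, (11) and (26). Orthogonality of products of signs gives
$$\mathbb E^\pm M_1^2\ge\frac14\sum_{j>\max(J,AN)}\ell_j^2z_j^2,$$
and, when $J\ge A^3N$,
$$\mathbb E^\pm M_2^2\ge\sum_{j\in I_1}\ell_j^2z_j^2\ \sum_{l\in I_2}\ell_l^2z_l^2 .$$
By the Paley–Zygmund inequality, each sum on the right exceeds half its mean with probability at least $1/12$. The last two sums are independent.

A polynomial $M$ of degree at most two in independent signs satisfies Bonami's inequality $\mathbb E^\pm M^4\le81(\mathbb E^\pm M^2)^2$ [16]. We may therefore apply Paley–Zygmund again, conditionally on $|z|$. It shows that $|M_1|\ge c(J+N)^{-q/2}$ with probability bounded away from zero. When $J\ge A^3N$, the same holds for $|M_2|\ge cN^{-q}$. When $J<A^3N$, the first bound is already of order $\delta_n$. □

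**Proof of Corollary 2.** The state $(Z,\dots,Z^{(m-1)})$ is an exponentially mixing Gaussian Markov process, and $X$ determines its value at time $1$. So $\ell(X)=\sum_{i<m}c_iX^{(i)}(1)$. Also $\mathcal E(\tau)=\int_0^\tau g^2$, where the impulse response $g$ is a nonzero exponential polynomial. Thus $\kappa(\tau)=g(\tau)^2$ is positive outside a discrete set.

The spectral density is of order $(1+u^2)^{-m}$. The Cameron–Martin space of $X$ is therefore $H^m[0,1]$, with an equivalent norm, and $\lambda_j\asymp j^{-2m}$.

We have $T_N>0$, because $\sum\ell_j^2/\lambda_j=\infty$. The function $G=T_N^{-1/2}\sum_{j>N}\ell_j\sqrt{\lambda_j}e_j$ satisfies $\|G\|_{H^m}\le C$ and $\|G\|\le CN^{-m}$. The Gagliardo–Nirenberg inequality gives
$$\sqrt{T_N}=\sum_{i<m}c_iG^{(i)}(1)\le C\|G\|_{H^m}^{1-1/(2m)}\|G\|^{1/(2m)}\le CN^{-1/2}.$$
Conversely, (8) and (28) give, for $A\ge1$ and large $N$,
$$\frac c{AN}\le R_1\big((AN)^{-2m}\big)\le T_N+CA^{-2m}R_1(N^{-2m})\le T_N+\frac{C'A^{-2m}}N .$$
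Choosing $A$ large yields $T_N\asymp1/N$. Theorem 5 and (26) complete the proof. □

## References

[1] I.M. Almanjahie, Z. Chikr Elmezouar, A. Laksaci, M. Rachdi, *k*NN local linear estimation of the conditional cumulative distribution function: Dependent functional data case, C. R. Acad. Sci. Paris, Ser. I 356 (2018) 1036–1039.

[2] A. Antoniadis, E. Paparoditis, T. Sapatinas, A functional wavelet–kernel approach for time series prediction, J. R. Stat. Soc. B 68 (2006) 837–857.

[3] A. Baíllo, A. Grané, Local linear regression for functional predictor and scalar response, J. Multivar. Anal. 100 (2009) 102–111.

[4] A. Berlinet, A. Elamine, A. Mas, Local linear regression for functional data, Ann. Inst. Stat. Math. 63 (2011) 1047–1075.

[5] D. Bosq, Linear Processes in Function Spaces, Springer, New York, 2000.

[6] G. Chagny, A. Roche, Adaptive and minimax estimation of the cumulative distribution function given a functional covariate, Electron. J. Stat. 8 (2014) 2352–2404.

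[7] S. Dereich, Small ball probabilities around random centers of Gaussian measures and applications to quantization, J. Theor. Probab. 16 (2003) 427–449.

[8] H. Dym, H.P. McKean, Gaussian Processes, Function Theory, and the Inverse Spectral Problem, Academic Press, New York, 1976.

[9] F. Ferraty, P. Vieu, Nonparametric Functional Data Analysis, Springer, New York, 2006.

[10] M. Jirak, A. Kneip, A. Meister, M. Pahl, Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819, 2025.

[11] A.N. Kolmogorov, Yu.A. Rozanov, On strong mixing conditions for stationary Gaussian processes, Theory Probab. Appl. 5 (1960) 204–208.

[12] P. Koosis, The Logarithmic Integral I, Cambridge University Press, 1988.

[13] M.A. Lifshits, On the lower tail probabilities of some random series, Ann. Probab. 25 (1997) 424–442.

[14] A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, Electron. J. Stat. 6 (2012) 1745–1778.

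[15] D.H. Matsuoka, H. da Silva Torrent, Strong consistency of the local linear estimator for a generalized regression function with dependent functional data, arXiv:2603.04690, 2026.

[16] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[17] H. Weyl, Inequalities between the two kinds of eigenvalues of a linear transformation, Proc. Natl. Acad. Sci. USA 35 (1949) 408–411.
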